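\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage{hyperref}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cF}{\mathcal{F}}

\begin{document}

\title{The Complexity and Approximability of\\ Precedence-Constrained Arborescences}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A minimum-cost arborescence can be computed in polynomial time. Chou, Dell'Amico, Jamal and Montemanni showed that the problem becomes NP-hard under precedence constraints, which forbid some vertices to be ancestors of others. We determine which precedence graphs cause this hardness. For every hereditary class of precedence graphs one of four cases occurs: the problem is polynomial, its approximation threshold is exactly 2, it is equivalent to the Directed Steiner Tree problem, or even feasibility is NP-complete. The case is decided by one four-vertex configuration and by the degrees in the class. In particular, one precedence constraint can be handled in polynomial time, while two make feasibility NP-complete. For the variation with waiting times and positive arc costs, we find the exact approximation threshold for every fixed precedence graph.
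\end{abstract}

\section{Introduction}
\label{sec-intro}

In the \textit{Minimum-Cost Arborescence problem} (MCA) one is given a directed graph with arc costs and a root $r$, and looks for a cheapest spanning tree whose arcs all point away from $r$. Polynomial-time algorithms are due to Chu and Liu \cite{chu} and to Edmonds \cite{edmonds}, and a primal-dual algorithm is due to Fulkerson \cite{fulkerson}.

Several related problems are harder. In the \textit{Directed Steiner Tree problem} (DST), only $k$ given terminals have to be reached from the root. The problem is solved in $3^k$ times polynomial time by the Dreyfus--Wagner recursion \cite{dreyfus}, and it has an $O(k^\varepsilon)$-approximation for every fixed $\varepsilon>0$ \cite{charikar}. Since it generalizes Set Cover, it is NP-hard to approximate within $(1-\varepsilon)\ln k$ \cite{dinur}; see \cite{halperin,dst1,dst2} for further bounds. The \textit{Directed Subgraph Homeomorphism problem} asks for disjoint paths that join given vertices according to a fixed pattern. Fortune, Hopcroft and Wyllie \cite{fhw} determined its complexity for every pattern, and showed that it is NP-complete for two paths. The \textit{Directed Steiner Network problem} asks for a cheapest subgraph that connects given pairs of vertices. Feldmann and Marx \cite{feldmann} classified its parameterized complexity according to the pattern formed by the pairs.

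The \textit{Precedence-Constrained Minimum-Cost Arborescence problem} (PCMCA), due to Dell'Amico, Jamal and Montemanni \cite{first}, adds to the MCA a set $R$ of ordered pairs. A pair $(s,t)\in R$ forbids $t$ to be an ancestor of $s$. Chou et al.\ \cite[Theorem~1]{chou} proved the PCMCA NP-hard by reducing 3-SAT to the question of feasibility. The number of pairs in that reduction grows with the formula. A branch-and-bound algorithm was later given in \cite{bb}.

In the \textit{PCMCA with Waiting Times} (PCMCA-WT), costs are travel times, a pair $(s,t)$ forbids reaching $t$ earlier than $s$, and waiting is charged in the objective. Chou et al.\ \cite[Theorem~2]{chou} introduced this problem and proved it NP-hard, again with an unbounded number of pairs. Further models appear in \cite{cp,compact}. We know of no finer complexity result for either problem.

This paper makes the following contributions:
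\begin{enumerate}
\item A classification of the complexity and approximability of the PCMCA for every hereditary class of precedence graphs (Theorem~\ref{thm-main}). It includes a dichotomy for fixed precedence graphs (Corollary~\ref{cor-fixed}).
\item An exact reduction of the PCMCA to the DST, with one terminal for each vertex occurring in $R$. It applies to every class in which feasibility is not NP-complete (Proposition~\ref{prop-model}).
\item The approximation threshold of the PCMCA-WT with positive costs for every fixed precedence graph (Theorem~\ref{thm-wt}).
\end{enumerate}

Section~\ref{sec-pcmca} treats the PCMCA, giving first the hardness proofs and then the Steiner model on which the algorithms rest. Section~\ref{sec-wt} treats the PCMCA-WT, and Section~\ref{sec-concl} concludes.

\section{The Precedence-Constrained Minimum-Cost Arborescence Problem}
\label{sec-pcmca}

An instance consists of a directed graph $G=(V,A)$, a root $r$ with no entering arc, nonnegative integer arc costs $c$, and a set $R$ of ordered pairs of distinct vertices of $V\setminus\{r\}$. (A pair containing $r$ is either vacuous or unsatisfiable.) For $v\in V$ and $U\subseteq V$, put
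\[
F(v)=\{t:(v,t)\in R\},\qquad F(U)=\bigcup_{u\in U}F(u).
\]
A vertex $v$ is \emph{constrained} if $F(v)\ne\emptyset$. A path from $r$ to $v$ is \emph{admissible} if it avoids $F(v)$. A spanning arborescence rooted at $r$ is \emph{feasible} if all of its paths from $r$ are admissible, and $\OPT$ is the least cost of a feasible arborescence. A $\rho$-approximation is a polynomial-time algorithm that, on every feasible instance, returns a feasible solution of cost at most $\rho\cdot\OPT$.

Let $K$ be the set of vertices that occur in $R$, and let $k=|K|$. The directed graph $(K,R)$ is the \emph{pattern} of the instance. A \emph{switch} consists of four distinct vertices $s,t,s',t'$ such that
\[
(s,t),\,(s',t')\in R\qquad\text{and}\qquad (s,t'),\,(s',t)\notin R.
\]
Other arcs among these vertices may be present or absent. This configuration is known as a 2-switch in the theory of degree sequences; see Cloteaux et al.\ \cite{cloteaux}.

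The following example shows the effect of a switch. Take
\[
A=\{(r,t),(r,t'),(t,v),(t',v),(v,s),(v,s')\},\qquad R=\{(s,t),(s',t')\}.
\]
Every vertex has an admissible path. Yet the instance is infeasible, because $s$ needs the parent of $v$ to be $t'$, and $s'$ needs it to be $t$.

\subsection{Computational Complexity}
\label{sec-complexity}

A class $\cH$ of loopless directed graphs is \emph{hereditary} if it is closed under isomorphism and vertex deletion. It is \emph{switch-free} if no member contains a switch. We write PCMCA($\cH$) for the restriction of the problem to instances whose pattern belongs to $\cH$. The graph $G$ is not restricted.

\begin{thm}
\label{thm-main}
Let $\cH$ be a hereditary class.
\begin{enumerate}
\item[(a)] If $\cH$ is switch-free and has bounded in-degrees and bounded out-degrees, then PCMCA($\cH$) is solvable in polynomial time.
\item[(b)] If $\cH$ is switch-free and has bounded in-degrees but unbounded out-degrees, then PCMCA($\cH$) has a $2$-approximation, and it is NP-hard to approximate within $2-\varepsilon$ for every $\varepsilon>0$.
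\item[(c)] If $\cH$ is switch-free and has unbounded in-degrees, then PCMCA($\cH$) is equivalent to the DST: a $\rho(k)$-approximation for the DST gives a $\rho(k)$-approximation for PCMCA($\cH$), and a $\rho(k)$-approximation for PCMCA($\cH$) gives a $\rho(k+1)$-approximation for the DST.
\item[(d)] If $\cH$ is not switch-free, then feasibility of PCMCA($\cH$) is NP-complete, already for $k=4$.
\end{enumerate}
On all instances with a switch-free pattern, feasibility is decidable in polynomial time, and an optimal solution can be found in $3^k$ times polynomial time.
\end{thm}

This section proves the hardness statements. The algorithms follow in Section~\ref{sec-model}. In none of our reductions does an arc of $G$ join two vertices of $K$. They therefore respect the convention of \cite{chou} that $(t,s)\notin A$ whenever $(s,t)\in R$.

\subsubsection{Patterns with a Switch}

The \textit{Two Disjoint Paths problem} (2DP) is given by a directed graph $D$ and distinct vertices $a,b,a',b'$. It asks for an $a$--$b$ path and an $a'$--$b'$ path with no common vertex, and it is NP-complete \cite{fhw}. We may assume that every vertex of $D$ is reachable from $a$. To arrange this, add the arc $(a,a')$, which no solution can use, and delete the vertices that remain unreachable. If $b$ or $b'$ is among them, the answer is negative.

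\begin{prop}
\label{prop-switch}
For every fixed pattern that contains a switch, feasibility of the PCMCA is NP-complete.
\end{prop}

\begin{proof}
Membership in NP is clear. We reduce from 2DP. Let $(K,R)$ be the pattern and let $s,t,s',t'$ be a switch. The vertex set is the disjoint union of $V(D)$, $K$ and $\{r\}$, and
\[
A=A(D)\cup\{(r,z):z\in K\setminus\{s,s'\}\}\cup\{(t',a),(b,s),(t,a'),(b',s')\}.
\]
In a feasible arborescence the path to $s$ avoids $t$, so it has the form $r,t',a,\dots,b,s$. Likewise, the path to $s'$ has the form $r,t,a',\dots,b',s'$. The two paths leave $r$ by different arcs of a tree, so they have no other common vertex. They yield a solution of 2DP.

Conversely, a solution of 2DP gives two such paths. Every vertex of $G$ is reachable from $r$, so their union extends to a spanning arborescence. The only ancestor relations within $K$ are that $t'$ is an ancestor of $s$ and that $t$ is an ancestor of $s'$. Both are allowed, because $(s,t'),(s',t)\notin R$.
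\end{proof}

\subsubsection{Patterns with Large In-Degree}

The next two reductions need large members of $\cH$ that can be constructed efficiently.

\begin{prop}
\label{prop-star}
Let $\cH$ be hereditary with unbounded in-degrees. Given $m$, one can construct, in time polynomial in $m$, a member of $\cH$ on $m+1$ vertices that has a vertex of in-degree $m$. The same holds for out-degrees.
\end{prop}

\begin{proof}
Consider a graph on $z,v_1,\dots,v_m$ that contains all arcs $(v_i,z)$. Call it \emph{uniform} if each of the three arc sets
\[
\{(z,v_i):1\le i\le m\},\qquad \{(v_i,v_j):i<j\},\qquad \{(v_j,v_i):i<j\}
\]
is entirely present or entirely absent. There are eight types of uniform graphs. Apply the pigeonhole principle and then Ramsey's theorem to the in-neighbors of a vertex of sufficiently large in-degree. This shows that $\cH$ contains a uniform graph for every $m$. Some type occurs for infinitely many $m$, and hence, by heredity, for all $m$. The algorithm outputs the graph of this fixed type. For out-degrees, reverse the arcs.
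\end{proof}

\begin{prop}
\label{prop-dst}
Let $\cH$ be hereditary with unbounded in-degrees. A DST instance with $m$ terminals can be transformed in polynomial time into an instance of PCMCA($\cH$) with $k=m+1$ and the same optimum. Every feasible arborescence yields a Steiner tree of no greater cost.
\end{prop}

\begin{proof}
Let the DST instance have graph $D$, root $r$ and terminals $z_1,\dots,z_m$, and delete the arcs entering $r$. By Proposition~\ref{prop-star}, take a pattern in $\cH$ on new vertices $t,s_1,\dots,s_m$ that contains all pairs $(s_i,t)$. Add to $D$ the following arcs of cost $0$:
\[
(r,t),\qquad (t,v)\ \text{ for } v\in V(D)\setminus\{r\},\qquad (z_i,s_i)\ \text{ for } 1\le i\le m.
\]
A Steiner tree is completed at no cost by attaching $t$ to $r$, each $s_i$ to $z_i$, and each unused vertex of $D$ to $t$. No vertex of $K$ is then an ancestor of another, so the result is feasible. Conversely, in a feasible arborescence the path to $s_i$ avoids $t$, and therefore contains an $r$--$z_i$ path of $D$.
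\end{proof}

\subsubsection{Patterns with Large Out-Degree}

An instance of the \textit{Label Cover problem} consists of a bipartite graph $(U,W,E)$ without isolated vertices, a finite alphabet $\Sigma$, and a map $\pi_e:\Sigma\to\Sigma$ for each edge $e$. A labeling $\ell:U\cup W\to\Sigma$ satisfies $e=(u,w)$ if $\pi_e(\ell(u))=\ell(w)$. By the PCP theorem \cite{almss} and parallel repetition \cite{raz}, for every $\eta>0$ there is an alphabet $\Sigma$ for which the following two cases are NP-hard to distinguish: some labeling satisfies all edges, or every labeling satisfies at most $\eta|E|$ edges.

We first derive a gap problem on colored paths. A \emph{colored network} is an acyclic directed graph with one source, one sink, and a color from an $m$-element palette on each arc, in which every source--sink path has exactly $m$ arcs. These paths are called \emph{routes}. The proof combines a Set Cover gadget in the style of Lund and Yannakakis \cite{lund} with recursive composition, an amplification idea used for instance in \cite{halperin}.

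\begin{prop}
\label{prop-color}
For every $\gamma>0$, it is NP-hard to distinguish colored networks in which some route uses all $m$ colors from those in which every route uses at most $\gamma m$ colors.
\end{prop}

\begin{proof}
We reduce from Label Cover. Put $M=\lceil 2/\gamma\rceil$, $\eta=1/(2M^2)$ and $\delta=2^{-2M-1}$. Let $\Omega=E\times\{0,1\}^\Sigma$ and $N=|\Omega|$. For $u\in U$, $w\in W$ and $\alpha\in\Sigma$, define
\begin{align*}
C(u,\alpha)&=\{(e,\xi)\in\Omega: u\in e,\ \xi_{\pi_e(\alpha)}=1\},\\
C(w,\alpha)&=\{(e,\xi)\in\Omega: w\in e,\ \xi_{\alpha}=0\}.
\end{align*}
For each $v\in U\cup W$, form a block of $|\Sigma|$ parallel paths. The path for $\alpha$ has one arc of each color in $C(v,\alpha)$, so its length is $\deg(v)2^{|\Sigma|-1}$. Let $D_1$ consist of these blocks in series. Its routes correspond to labelings, and each has $2|E|\cdot 2^{|\Sigma|-1}=N$ arcs.

Let $D_0$ be a single arc, colored by the empty word. For $h\ge1$, obtain $D_h$ from $D_1$ by replacing each arc, of color $\omega$ say, with a copy of $D_{h-1}$ in which every color is prefixed by $\omega$. Then $D_h$ is a colored network with palette $\Omega^h$, and it has polynomial size for fixed $h$.

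If a labeling satisfies all edges, its route in $D_1$ uses every color. Following this route at every level gives a route of $D_h$ that uses every color.

Suppose instead that every labeling satisfies at most $\eta|E|$ edges. We first show that any $j\le M$ routes of $D_1$ together miss at least $\delta N$ colors. Let $\ell_1,\dots,\ell_j$ be their labelings. Each of the $j^2$ labelings that agree with some $\ell_i$ on $U$ and with some $\ell_{i'}$ on $W$ satisfies at most $\eta|E|$ edges. Hence, for at least half of the edges $e=(u,w)$, the sets
\[
\{\pi_e(\ell_i(u)):i\le j\}\qquad\text{and}\qquad\{\ell_i(w):i\le j\}
\]
are disjoint. For such an edge, at least a fraction $2^{-2M}$ of the vectors $\xi$ are $0$ on the first set and $1$ on the second. All the corresponding colors $(e,\xi)$ are missed, as required.

Next we show, by induction on $h$, that any $j\ge1$ routes of $D_h$, with repetitions allowed, together use at most a fraction
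\begin{equation}
\label{eq-fraction}
j/M+(1-\delta)^h
\end{equation}
of the palette. This is trivial if $h=0$ or $j>M$. Otherwise, project the routes to $D_1$, and let $j_\omega$ be the total number of times they traverse arcs of color $\omega$. We have $\sum_\omega j_\omega=jN$, and $j_\omega>0$ for at most $(1-\delta)N$ colors. The colors with prefix $\omega$ that are used come from $j_\omega$ routes of $D_{h-1}$. The fraction used is therefore at most
\[
\frac1N\sum_{\omega:\,j_\omega>0}\Bigl(\frac{j_\omega}{M}+(1-\delta)^{h-1}\Bigr)\le \frac jM+(1-\delta)^h .
\]
Finally, choose a constant $h$ with $(1-\delta)^h\le\gamma/2$, and apply \eqref{eq-fraction} with $j=1$.
\end{proof}

\begin{prop}
\label{prop-two}
Let $\cH$ be hereditary with unbounded out-degrees. For every $\varepsilon>0$, PCMCA($\cH$) is NP-hard to approximate within $2-\varepsilon$, even on feasible instances with costs in $\{0,1\}$.
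\end{prop}

\begin{proof}
We reduce from the problem of Proposition~\ref{prop-color}, with $\gamma<\varepsilon$. Let $D$ be a colored network with source $r$, sink $b$ and colors $1,\dots,m$. By Proposition~\ref{prop-star}, take a pattern in $\cH$ on new vertices $s,t_1,\dots,t_m$ that contains all pairs $(s,t_i)$. The graph $G$ has these vertices, the vertices of $D$, and a vertex $w_e$ for each arc $e$ of $D$. Its arcs are:
\begin{enumerate}
\item for each arc $e=(u,v)$ of $D$, the arc $(u,w_e)$ of cost $1$ and the arc $(w_e,v)$ of cost $0$;
\item for each arc $e$ of color $i$, the arcs $(w_e,t_i)$ and $(t_i,w_e)$ of cost $0$;
\item the arc $(b,s)$ of cost $0$, and the arcs $(r,t_i)$ of cost $1$.
\end{enumerate}
The instance is feasible, since all $t_i$ can be leaves attached to $r$.

Suppose that some route uses every color. Start with the corresponding $r$--$s$ path of $G$, which costs $m$. Attach each $t_i$ to the vertex $w_e$ of color $i$ on this path. Attach every other $w_e$ to the vertex $t_i$ of its color, and every remaining vertex $v$ of $D$ to some $w_e$ with $e$ entering $v$. No vertex of $K$ is an ancestor of another, and the added arcs cost nothing. Thus $\OPT\le m$.

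Suppose instead that every route uses at most $\gamma m$ colors, and let $T$ be feasible. Its path to $s$ avoids all $t_i$, so it follows a route and costs $m$. For each color $i$ missed by this route, $T$ contains an arc entering the set $\{t_i\}\cup\{w_e: e \text{ has color } i\}$. These arcs are distinct, lie off the path, and cost $1$ each. Thus $\OPT\ge(2-\gamma)m>(2-\varepsilon)m$.
\end{proof}

\subsection{A Steiner Model}
\label{sec-model}

Throughout this section the pattern is switch-free. We first show that admissible paths, chosen independently of one another, can always be merged into a feasible arborescence.

For a set $X$ with $r\in X\subsetneq V$, call an arc $(u,v)$ \emph{safe for $X$} if $u\in X$, $v\notin X$ and $u\notin F(V\setminus X)$.

\begin{prop}
\label{prop-safe}
Suppose that $B\subseteq A$ contains an admissible path to every vertex. Then $B$ contains a safe arc for every $X$ with $r\in X\subsetneq V$. Moreover, a spanning arborescence is feasible if it is grown from $\{r\}$ by repeatedly adding an arc that is safe for the current vertex set.
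\end{prop}

\begin{proof}
The sets $F(s)\cap X$, for $s\notin X$, form a chain under inclusion. Otherwise there would be $s,s'\notin X$ and $t,t'\in X$ with $t\in F(s)\setminus F(s')$ and $t'\in F(s')\setminus F(s)$, and these four distinct vertices would form a switch. Hence some $s\notin X$ satisfies $F(s)\cap X=F(V\setminus X)\cap X$. An admissible path to $s$ contains an arc leaving $X$, and this arc is safe.

For the second statement, let $u$ be a proper ancestor of $s$, and let $(u,v)$ be the first arc of the tree path from $u$ to $s$. Just before $(u,v)$ was added, $s$ was outside the current set $X$. Therefore $u\notin F(s)$.
\end{proof}

Taking $B=A$, we see that the instance is feasible if and only if every $v$ is reachable from $r$ in $G-F(v)$. This is a polynomial-time test, and from now on we assume that it succeeds.

\begin{prop}
\label{prop-count}
The following hold.
\begin{enumerate}
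\item[(i)] For every $U\subseteq V$ there is $U'\subseteq U$ with $|U'|\le3$ and $F(U')=F(U)$.
\item[(ii)] If all in-degrees in the pattern are at most $\Delta$, then at most $2\Delta+1$ vertices are constrained.
\end{enumerate}
\end{prop}

\begin{proof}
(i) Take $U'\subseteq U$ minimal with $F(U')=F(U)$. For each $u\in U'$, choose $t_u\in F(u)\setminus F(U'\setminus\{u\})$. For distinct $u,v\in U'$, the vertices $u,t_u,v,t_v$ form a switch unless $t_u=v$ or $t_v=u$. So every two-element subset of $U'$ has the form $\{u,t_u\}$. It follows that $\binom{|U'|}{2}\le|U'|$, which gives $|U'|\le 3$.

(ii) Let $s$ be a constrained vertex with $|F(s)|$ minimum, and let $t\in F(s)$. Suppose that a constrained vertex $s'\ne t$ satisfies $s,t\notin F(s')$. Since $|F(s')|\ge|F(s)|$, there is $t'\in F(s')\setminus F(s)$. The vertices $s,t,s',t'$ are distinct and form a switch, a contradiction. So every constrained vertex other than $t$ is an in-neighbor of $s$ or of $t$ in the pattern.
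\end{proof}

Next we remove from the objective the cost of spanning the vertices outside $K$. For this we run the dual ascent of Fulkerson \cite{fulkerson}, but only on sets disjoint from $K\cup\{r\}$.

Start with $\bar c=c$ and $\cL=\emptyset$, and call an arc $e$ \emph{tight} if $\bar c_e=0$. Suppose that the graph of tight arcs has a strongly connected component $S$ that is disjoint from $K\cup\{r\}$ and is entered by no tight arc. Let $y_S$ be the least value of $\bar c$ on an arc entering $S$; such an arc exists because the instance is feasible. Subtract $y_S$ from $\bar c$ on all arcs entering $S$, and add $S$ to $\cL$. Repeat as long as such a component exists.

Tight arcs stay tight, so components can only merge. Hence $\cL$ is laminar: any two members are disjoint or nested. No set is chosen twice, so there are at most $2|V|$ iterations. At the end, $\bar c\ge0$ and the following properties hold.
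\begin{enumerate}
\item[(P1)] Every $S\in\cL$ is disjoint from $K\cup\{r\}$, and is strongly connected by the tight arcs inside it.
\item[(P2)] Every vertex is reachable from $K\cup\{r\}$ by tight arcs. Indeed, every component entered by no tight arc meets $K\cup\{r\}$.
\item[(P3)] If $e_T(S)$ is the number of arcs of $T\subseteq A$ that enter $S$, then
\[
c(T)=\bar c(T)+\sum_{S\in\cL}y_S\,e_T(S).
\]
\end{enumerate}
Put $Y=\sum_{S\in\cL}y_S$.

We can now define the model. It uses one copy of the graph for each level of restriction, a familiar device for Steiner problems with priorities (for these problems see \cite{chuzhoy}). Let $\cF=\{F(U):U\subseteq V\}$. By Proposition~\ref{prop-count}(i), this family has polynomial size and can be listed in polynomial time. The \emph{Steiner model} is the DST instance with vertex set $V\times\cF$, root $(r,F(V))$, the $k$ terminals $(z,F(z))$ for $z\in K$, and the arcs
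\begin{align}
(u,Z)&\to(v,Z) &&\text{of cost }\bar c_{uv}, &&\text{for }(u,v)\in A,\ u\notin Z,\label{eq-move}\\
(u,Z)&\to(u,Z') &&\text{of cost }0, &&\text{for } u\in V,\ Z'\subsetneq Z.\label{eq-drop}
\end{align}

\begin{prop}
\label{prop-model}
The optimum of the Steiner model is $\OPT-Y$. A solution of the model of cost $w$ can be converted in polynomial time into a feasible arborescence of cost at most $w+Y$.
\end{prop}

\begin{proof}
Let $T$ be an optimal arborescence. For $v\in V$ put $Z_v=F(U_v)$, where $U_v$ consists of $v$ and its descendants. For $(u,v)\in T$ we have $Z_v\subseteq Z_u$, and $u\notin Z_v$ by feasibility. So the model contains the path
\[
(u,Z_u)\to(u,Z_v)\to(v,Z_v)
\]
of cost $\bar c_{uv}$, where the first arc is omitted if $Z_u=Z_v$. Together these paths reach every $(v,Z_v)$ from the root. Since $F(z)\subseteq Z_z$, each terminal is reached with at most one further arc \eqref{eq-drop}. The total cost is $\bar c(T)$. As $T$ enters every member of $\cL$, property (P3) gives $\bar c(T)\le\OPT-Y$.

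It remains to prove the second statement, which also gives the opposite inequality. Take a solution of cost $w$. Let $B\subseteq A$ consist of all tight arcs and of all arcs that have a copy \eqref{eq-move} in the solution. Then $\bar c(B)\le w$.

A path of the solution to a terminal $(z,F(z))$ visits only layers $Z\supseteq F(z)$. It therefore projects to an $r$--$z$ walk in which no arc has its tail in $F(z)$. Since $z\notin F(z)$, this walk contains an admissible path. By (P2), the vertices outside $K$ are also reachable from $r$ in $B$, and every path to such a vertex is admissible. Thus Proposition~\ref{prop-safe} applies to $B$.

\begin{algorithm}[ht]
\caption{Recovering a feasible arborescence from $B$}
\label{alg-grow}
\begin{algorithmic}[1]
\State $X\gets\{r\}$, $T\gets\emptyset$
\While{$X\ne V$}
\If{some member of $\cL$ meets both $X$ and $V\setminus X$}
\State let $S$ be a minimal such member
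\State choose a tight arc $(u,v)$ with $u\in S\cap X$ and $v\in S\setminus X$\label{line-tight}
\Else
\State choose an arc $(u,v)\in B$ that is safe for $X$\label{line-safe}
\EndIf
\State $X\gets X\cup\{v\}$, $T\gets T\cup\{(u,v)\}$
\EndWhile
\end{algorithmic}
\end{algorithm}

Run Algorithm~\ref{alg-grow}. The arc in line~\ref{line-tight} exists by (P1), and it is safe because $u\notin K$. The arc in line~\ref{line-safe} exists by Proposition~\ref{prop-safe}. Hence the output is a feasible arborescence $T\subseteq B$.

Suppose that the chosen arc $(u,v)$ enters $S'\in\cL$. We claim that $S'$ is disjoint from the current set $X$. In line~\ref{line-safe} this follows from $v\in S'\setminus X$, since no member of $\cL$ meets both $X$ and $V\setminus X$. In line~\ref{line-tight}, the set $S'$ contains $v\in S$ but not $u\in S$, so $S'\subsetneq S$ by laminarity. The claim then follows from the minimality of $S$.

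Once $S'$ has been entered it meets $X$, so it is never entered again. Therefore $e_T(S')=1$ for all $S'\in\cL$, and (P3) gives $c(T)=\bar c(T)+Y\le w+Y$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm-main}]
For switch-free patterns, the feasibility test was given after Proposition~\ref{prop-safe}. The Steiner model has polynomial size and $k$ terminals. The least cost $f(x,J)$ of reaching a set $J$ of terminals from a vertex $x$ satisfies $f(x,\{z\})=\mathrm{dist}(x,z)$ and, for $|J|\ge2$, the Dreyfus--Wagner recursion \cite{dreyfus}
\[
f(x,J)=\min_{x',\ \emptyset\ne J'\subsetneq J}\bigl\{\mathrm{dist}(x,x')+f(x',J')+f(x',J\setminus J')\bigr\}.
\]
So the model can be solved in $3^k$ times polynomial time. By Proposition~\ref{prop-model}, the same holds for the PCMCA.

(a) If all in-degrees and out-degrees are at most $\Delta$, then $k\le(2\Delta+1)(\Delta+1)$ by Proposition~\ref{prop-count}(ii). The exact algorithm is then polynomial.

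(b) Hardness is Proposition~\ref{prop-two}. For the algorithm, solve the Steiner model exactly for the terminals of the constrained vertices only. By Proposition~\ref{prop-count}(ii) this takes polynomial time, and the cost is at most $\OPT-Y$. The other terminals lie in the layer $Z=\emptyset$. Reach them by moving to $(r,\emptyset)$ at no cost and adding, in that layer, a copy of an optimal MCA solution $T_0$. This adds at most $\bar c(T_0)\le c(T_0)\le\OPT$. Proposition~\ref{prop-model} now gives a feasible arborescence of cost at most $2\,\OPT$.

(c) A $\rho(k)$-approximate solution of the model gives a feasible arborescence of cost at most $\rho(k)(\OPT-Y)+Y\le\rho(k)\OPT$. The converse is Proposition~\ref{prop-dst}.

(d) By heredity, $\cH$ contains the graph induced by the four vertices of a switch. Apply Proposition~\ref{prop-switch} to this pattern.
\end{proof}

The exact algorithm and Proposition~\ref{prop-switch} also settle every single pattern.

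\begin{cor}
\label{cor-fixed}
For a fixed pattern, the PCMCA is solvable in polynomial time if the pattern has no switch, and its feasibility is NP-complete otherwise. In particular, the problem is polynomial for $|R|=1$ and NP-hard for $|R|=2$.
\end{cor}

When $R$ is a strict partial order, a switch is a pair of two-element chains with no relation between them. By Fishburn's theorem \cite{fishburn}, the partial orders without a switch are exactly the interval orders.

\section{The Precedence-Constrained Minimum-Cost Arborescence Problem with Waiting Times}
\label{sec-wt}

In this section the arc costs are \emph{positive} integers, read as travel times. A solution of the PCMCA-WT is a spanning arborescence $T$ rooted at $r$, together with times $d_v$ such that
\[
d_r=0,\qquad d_v\ge d_u+c_{uv}\ \text{ for }(u,v)\in T,\qquad d_t\ge d_s\ \text{ for }(s,t)\in R.
\]
Times increase strictly along $T$, so $T$ is automatically feasible for the PCMCA. The waiting time of a vertex $v$ with parent $u$ is $d_v-d_u-c_{uv}$. The cost of the solution is $c(T)$ plus all waiting times, which equals
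\begin{equation}
\label{eq-wtcost}
\sum_{(u,v)\in T}(d_v-d_u).
\end{equation}

A \emph{source component} of a pattern is a strongly connected component entered by no arc. Let $\beta$ be $k$ minus the number of source components. If $R\ne\emptyset$, then $\beta\ge1$. For an acyclic pattern, $\beta$ is the number of vertices $t$ that occur in some pair $(s,t)$.

\subsection{Computational Complexity}

\begin{thm}
\label{thm-wt}
For every fixed nonempty pattern, the PCMCA-WT has a $(\beta+1)$-approximation, and it is NP-hard to approximate within $\beta+1-\varepsilon$ for every $\varepsilon>0$. In particular, the threshold for a single precedence constraint is $2$.
\end{thm}

\begin{proof}
The algorithm is given in Proposition~\ref{prop-wtalg} below. For hardness we reduce from 2DP, assuming as before that every vertex of $D$ is reachable from $a$.

Let $Z$ contain one vertex from each source component, and let $t_1,\dots,t_\beta$ be the other vertices of $K$. Take disjoint copies $D_1,\dots,D_\beta$ of $D$, with distinguished vertices $a_i,b_i,a'_i,b'_i$. Add the vertices of $K$, two further vertices $r$ and $w$, and the arcs
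\begin{align*}
&(r,a_1),\qquad (b_i,a_{i+1})\ \text{ for }1\le i<\beta,\qquad (b_\beta,w),\\
&(w,z)\ \text{ for }z\in Z,\qquad (w,a'_i),\ (b'_i,t_i)\ \text{ for }1\le i\le\beta.
\end{align*}
Let $n$ be the number of vertices. The arc $(b_\beta,w)$ has cost $L=\lceil(\beta+1)(k+1)n/\varepsilon\rceil$, and all other arcs have cost $1$. The instance is feasible: no arc leaves a vertex of $K$, so in any spanning arborescence these vertices can be given a common late time.

Suppose that the 2DP instance has a solution. Reach $w$ by following the $a$--$b$ path in every copy. From $w$, reach $Z$ directly, and reach each $t_i$ along the $a'$--$b'$ path of $D_i$. Extend this tree to a spanning arborescence. Let no vertex outside $K$ wait, and give all vertices of $K$ the time $d_w+n$. This solution is feasible, and each vertex of $K$ waits at most $n$. Hence $\OPT\le L+(k+1)n$.

Suppose now that the 2DP instance has no solution, and let $(T,d)$ be feasible. The tree path $P$ from $r$ to $w$ crosses every $D_i$ from $a_i$ to $b_i$.

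We claim that the tree path to $t_i$ avoids $w$. Otherwise its part after $w$ would be disjoint from $P$, and so could use no arc between two copies. It would then contain an $a'_i$--$b'_i$ path of $D_i$ disjoint from $P$, giving a solution of 2DP.

It follows that the tree path to $t_i$ enters $D_i$ at $a_i$ and stays in $D_i$ until its last arc. Let $x_i$ be its last vertex on $P$, and let $Q_i$ be its part from $x_i$ to $t_i$. Since $a_i\in P$, all vertices of $Q_i$ lie in $V(D_i)\cup\{t_i\}$. The vertex $x_i$ comes before $w$ on $P$, so $d_{x_i}\le d_w-L$. In the pattern, $t_i$ is reachable from some $z\in Z$, so $d_{t_i}\ge d_z\ge d_w$. The arcs of $Q_i$ therefore contribute $d_{t_i}-d_{x_i}\ge L$ to \eqref{eq-wtcost}.

The paths $Q_1,\dots,Q_\beta$ are disjoint and do not contain $(b_\beta,w)$. Consequently
\[
\OPT\ge(\beta+1)L>(\beta+1-\varepsilon)\bigl(L+(k+1)n\bigr),
\]
and a $(\beta+1-\varepsilon)$-approximation would decide 2DP.
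\end{proof}

\begin{cor}
For every $0<\varepsilon<1$, the PCMCA-WT is NP-hard to approximate within $|V|^{1-\varepsilon}$, even on feasible instances in which all pairs of $R$ have the same first vertex.
\end{cor}

\begin{proof}
Let $\nu=|V(D)|\ge4$ and $\beta=\nu^{\lceil2/\varepsilon\rceil}$. Use the reduction above with $R=\{(s,t_i):1\le i\le\beta\}$ and $L=(\beta+1)(k+1)n$. It still runs in polynomial time, and a $\beta$-approximation would decide 2DP. Since $n=\beta\nu+\beta+3\le\beta\nu^2$, we have $n^{1-\varepsilon}\le\beta^{1-\varepsilon}\nu^2\le\beta$.
\end{proof}

\subsection{An Order-Based Algorithm}

Once the order of the times on $K$ is fixed, the restrictions on ancestors form a switch-free pattern. The exact algorithm of Section~\ref{sec-model} can therefore be used even when $R$ contains a switch.

\begin{prop}
\label{prop-wtalg}
For a feasible PCMCA-WT instance, a solution of cost at most $(\beta+1)\OPT$ can be found in $(3k)^k$ times polynomial time.
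\end{prop}

\begin{proof}
Consider each map $\varphi:K\to\{1,\dots,k\}$ such that $\varphi(s)\le\varphi(t)$ for all $(s,t)\in R$, and define
\[
R_\varphi=\{(s,t)\in K\times K: s\ne t,\ \varphi(s)\le\varphi(t)\}.
\]
A switch in $R_\varphi$ would give $\varphi(s)\le\varphi(t)<\varphi(s')\le\varphi(t')<\varphi(s)$, so there is none. Solve the PCMCA for every $R_\varphi$ by Theorem~\ref{thm-main}. Let $T$ be the cheapest arborescence found, and let $\varphi$ be its map. The arborescence of an optimal PCMCA-WT solution is feasible for the map that ranks $K$ by the optimal times, with equal ranks for equal times. Hence $T$ exists and $c(T)\le\OPT$.

Form a directed multigraph $\Gamma$ from the arcs of $T$, with lengths $c$, and the pairs of $R$, with length $0$. The value of $\varphi$ does not decrease along a pair of $R$. It increases strictly along a tree path between two distinct vertices of $K$, because $T$ is feasible for $R_\varphi$. So no cycle of $\Gamma$ contains a tree arc, and every cycle has length $0$.

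Let $d_v$ be the length of a longest $r$--$v$ path in $\Gamma$. As there is no positive cycle, these values can be computed in polynomial time, $(T,d)$ is feasible, and every prefix of a longest path is a longest path. Moreover $d_v\le c(T)$, so no vertex waits longer than $c(T)$.

A vertex does not wait if some longest path to it ends with a tree arc. This covers every non-root vertex outside $K$. It also covers one vertex of each source component $C$: on a longest path to a vertex of $C$, the first vertex in $C$ is entered by a tree arc. Thus at most $\beta$ vertices wait, and the cost is at most $(\beta+1)c(T)\le(\beta+1)\OPT$.
\end{proof}

\section{Conclusions}
\label{sec-concl}

This work refines the two NP-hardness theorems of \cite{chou} into classifications by the precedence graph. For the PCMCA, one switch makes feasibility NP-complete. Without a switch the problem reduces to a Directed Steiner Tree problem with $k$ terminals, and the degrees of the precedence graphs determine its approximability. For the PCMCA-WT with positive costs, every fixed nonempty pattern has approximation threshold $\beta+1$, unless $\mathrm{P}=\mathrm{NP}$.

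Our classifications place no restriction on the graph $G$. We leave open how they change when $G$ is acyclic, planar or symmetric, as distribution networks often are.

\end{document}
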